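# A Phase Transition for the Byzantine Bias Floor under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best worst-case guarantee on $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|$ when $B=\delta n$ of $n$ workers are Byzantine, the losses are $(L_0,L_1)$-smooth, and the gradient heterogeneity is at most $\zeta$. Bolatov, Horváth, Takáč and Gorbunov bound this quantity by $O(K^{-1/4})$ plus a bias floor that they call irreducible. We prove that the existence of a floor depends on the number of rounds per worker. As $K,n\to\infty$, the minimax value tends to exactly $\zeta\sqrt{\delta/(1-2\delta)}$ if $K/n\to0$, and to zero if $K/n\to\infty$. The lower bound covers all randomized algorithms. It rests on the Borsuk–Ulam theorem, and no fixed distribution of hard instances can yield it. For fixed $n$ and large $K$, we also show that the minimax value is $\big(\binom nB\Delta(L_0+L_1\zeta)\sigma^2/(nK)\big)^{1/4}$ up to absolute constants, where $\Delta$ is the initial gap and $\sigma^2$ the noise variance. Exhaustive search over the possible sets of good workers is therefore asymptotically optimal.

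## 1 Introduction

When workers hold different data, a server cannot always tell an unusual gradient from a forged one. Guarantees for Byzantine-robust training therefore contain a term that does not decay with the number of rounds. For $(L_0,L_1)$-smooth losses, Bolatov et al. [1] prove that their normalized momentum method Byz-NSGDM satisfies
$$\min_{0\le k\le K}\mathbb E\|\nabla f(x^k)\|\le 4\kappa\zeta+O(K^{-1/4}),\tag{1}$$
where $\kappa$ is the robustness coefficient of the aggregator. They describe $4\kappa\zeta$ as irreducible, and they leave a sharper floor and the optimal complexity as future work.

The standard argument for a floor does not apply to the left side of (1). It builds two problems that look the same to the server, so that no single point suits both. But the best index $k$ in (1) may depend on the problem, and a method that solves the two problems in turn escapes the argument. A lower bound for (1) must defeat all $K+1$ iterates with one problem and one attack.

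**Contributions.** Our main result is such a lower bound. While $K$ is small compared with $n$, no algorithm improves on the floor $\zeta_\star=\zeta\sqrt{\delta/(1-2\delta)}$, even by a constant factor (Theorem 1). This value is attained up to $O(K^{-1/4})$ (Theorem 2). So $\zeta_\star$ is exactly the smallest floor in any bound of the form (1) that holds uniformly in $n$.

The restriction on $K$ is necessary. We give a method whose error tends to zero as soon as $K/n\to\infty$ (Theorem 3).

Finally, for fixed $n$ we find the cost of removing the floor while keeping the rate $K^{-1/4}$. The number of rounds is multiplied by $\binom nB$, and the effective smoothness constant is $L_0+L_1\zeta$ (Theorem 4).

## 2 Assumptions and Problem Setup

**Problem.** The workers $[n]$ split into an unknown good set $\mathcal G$ and a Byzantine set $\mathcal B$, of sizes $G$ and $B$, with $1\le B<n/2$. The objective is $f=\frac1G\sum_{i\in\mathcal G}f_i$ on $\mathbb R^d$, and $x^0=0$.

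In round $k$ the server broadcasts $x^{k-1}$, and each good worker returns one stochastic gradient at that point. The server then chooses $x^k$ by any randomized rule. This model includes Byz-NSGDM, since the server can maintain the momenta.

An *attack* is any randomized rule for the Byzantine replies. It may depend on the problem, the algorithm, and everything that has happened so far, including the current good replies.

**Assumptions.** We use the assumptions of [1]. The server knows $n$, $B$ and the parameters $\Delta,L_0,\zeta>0$ and $L_1,\sigma\ge0$.

**Assumption 1 (Lower boundedness).** Every $f_i$ with $i\in\mathcal G$ is bounded below, and $f(0)-\inf f\le\Delta$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** For $i\in\mathcal G$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|\Big)\|x-y\|.$$

**Assumption 3 (Oracle).** Good workers' stochastic gradients are unbiased and have variance at most $\sigma^2$. Each call uses independent randomness.

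**Assumption 4 (Heterogeneity).** For all $x$, $\ \frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Definition 1 (Minimax value).** Let
$$\mathcal R(K)=\inf_{\text{algorithm}}\ \sup_{\text{problem, attack}}\ \min_{0\le k\le K}\mathbb E\|\nabla f(x^k)\|,$$
where problems of every dimension that satisfy Assumptions 1–4 are allowed.

Throughout, we write
$$\delta=\frac Bn,\qquad \nu=\frac{B}{n-2B},\qquad \zeta_\star=\zeta\sqrt\nu,\qquad Z=\zeta\sqrt{2(1+\nu)},\qquad \bar L=L_0+L_1\zeta .$$
A *batch* of size $b$ at $x$ means broadcasting $x$ for $b$ rounds and averaging each worker's replies. The trimmed mean $\mathrm{TM}$ discards the $B$ largest and $B$ smallest values in each coordinate and averages the rest [2].

## 3 Related Work

**Byzantine lower bounds.** Karimireddy et al. [3] and Allouah et al. [4] prove floors of order $\sqrt\delta\,\zeta$ for a single output. Shi et al. [5] bound every iterate, but their server sees only the output of an adversarially chosen aggregator. Ruan et al. [6] treat specific methods in a similar model. These results do not show a floor for $\mathcal R(K)$.

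List-decodable estimation [7] also allows several outputs, and longer lists give higher accuracy for Gaussian means [8]. There the successful entry may depend on the realized data. In (1) its index must be fixed before the attack's randomness is drawn, and our threshold comes from this difference.

**$(L_0,L_1)$-smoothness.** The condition is due to Zhang et al. [9]. Liang and Luo [10] determine the optimal single-machine complexity and analyze the smoothed normalization that we use in Theorem 2. They also observe that cancelling linear terms let individually $(L_0,L_1)$-smooth functions have a highly curved average. Theorem 4 combines a bounded version of that idea with the chain of Carmon et al. [11] and the noisy oracle of Arjevani et al. [12].

**Techniques.** Theorem 1 uses Gale's alternating sign pattern, as in Bárány's proof of Kneser's conjecture (see [13]), and staggered grids in the spirit of Ostrand [14]. The Borsuk–Ulam theorem has also given lower bounds for replicable learning [15]. Theorem 3 draws on the Prod update [16], Schöning's random restarts [17], and expander samplers [18].

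## 4 New Method: Byz-Committee

The method below shows that the threshold in our lower bound is of the right order. It builds a list of candidates whose length does not depend on $n$. Then $O(n)$ small committees of workers each choose one candidate.

For $\epsilon\in(0,\zeta]$, set
$$m=\Big\lceil\frac{Z^2}{\epsilon^2}\Big\rceil,\quad R=\frac{Z^2}\epsilon,\quad \gamma=\frac\epsilon{2\bar L},\quad T=\Big\lceil\frac{4\Delta\bar L}{\epsilon^2}\Big\rceil,\quad b=1+\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil.\tag{2}$$
For every $n$ and every $q\ge3$, some average $W$ of $q$ permutation matrices of order $n$ satisfies $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}\le2/\sqrt q$ [19]. Fix such a $W$ with $q=1024m$. Call $i$ a *neighbor* of $a$ if $W_{ai}>0$.

> **Algorithm 1: Byz-Committee**
>
> *An epoch with weights $w\in\mathbb R^n$.*
>
> 1. Set $x_0=0$. For $t=0,\dots,T-1$, take a batch $(g_{i,t})_i$ of size $b$ at $x_t$, with trimmed mean $c_t$. Let $r_{i,t}$ be the projection of $g_{i,t}-c_t$ onto the ball of radius $R$ about $0$. With the convention $0/0=0$, put
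> $$v_t=c_t+\frac1G\sum_{i=1}^nw_ir_{i,t},\qquad x_{t+1}=x_t-\gamma\frac{v_t}{\|v_t\|}.$$
> 2. Save a uniformly random one of $x_0,\dots,x_{T-1}$ as a candidate.
> 3. Let $A_i=T^{-1/2}(r_{i,0},\dots,r_{i,T-1})\in\mathbb R^{dT}$ and draw $\xi\sim\mathcal N(0,I_{dT})$. Replace $w_i$ by $w_i(1+u_i)$, where $u_i=\frac{\|A_i\|}{2R}\operatorname{sign}\langle A_i,\xi\rangle$.
>
> *Search.* Run one epoch with $w=0$. Then run $\lceil16me^m\rceil$ trials, each consisting of $m$ consecutive epochs started from $w=\mathbf 1$. Call the candidates $y_1,\dots,y_N$.
>
> *Measurement.* Take a batch $(g_{ij})_i$ of size $Nb$ at each $y_j$, with trimmed mean $c_j$.
>
> *Selection.* Let $h=\lceil\log_2N\rceil$. A *committee* consists of a walk $a_0,\dots,a_{2h}$, each step of which moves to a neighbor, and a subset $U$ of the neighbors of its vertices. For each committee, in a fixed order, broadcast the candidate $y_j$ that minimizes the score
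> $$\operatorname*{median}_{0\le l\le2h}\Big\|c_j+\frac nG\sum_{i\in U}W_{a_li}(g_{ij}-c_j)\Big\|.$$

**Remark 1.** The server does not learn which committee succeeded, and (1) does not require it to. The method is therefore consistent with the lower bounds for a single output.

## 5 Lower Bounds and Convergence Analysis

We state the results here and prove them in the appendices.

**Theorem 1 (The floor holds for all iterates at once).** Suppose that $2L_0\Delta\ge\zeta_\star^2$, $K\ge1$ and $4(K+1)<B$. Then
$$\mathcal R(K)\ \ge\ \zeta\sqrt{\frac{B-4(K+1)}{n-2B+4(K+1)}}\,.$$
The bound holds already for quadratic losses in dimension $K+1$ with exact gradients. The Byzantine workers need only draw false losses once and then follow the protocol.

Some condition on $\Delta$ is needed, since for $L_1=0$ we always have $\|\nabla f(x^0)\|^2\le2L_0\Delta$.

**Theorem 2 (The constant is attained).** Let $\epsilon>0$ and $\tilde L=\bar L+L_1(\zeta_\star+\epsilon)$. Then $\mathcal R(K)\le\zeta_\star+\epsilon$ whenever
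$$K\ge\Big\lceil\frac{16\Delta\tilde L}{\epsilon^2}\Big\rceil\Big(1+\Big\lceil\frac{16(1+\nu)\sigma^2}{\epsilon^2}\Big\rceil\Big).$$
In particular, for fixed $\delta$, we have $\mathcal R(K)\le\zeta_\star+O(K^{-1/4})$ uniformly in $n$.

**Theorem 3 (Linearly many rounds break the floor).** There is an absolute constant $C$ with the following property. For $\epsilon\in(0,\zeta]$, Algorithm 1 achieves $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|\le218\epsilon$ whenever
$$K\ge e^{CZ^4/\epsilon^4}\Big[n+\Big(1+\frac{\Delta\bar L}{\epsilon^2}\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big].$$

**Corollary 1 (Phase transition).** Fix $\delta,\zeta,\sigma,L_0,L_1,\Delta$ with $2L_0\Delta\ge\zeta_\star^2$, and let $K,n\to\infty$. Then
$$\mathcal R(K)\longrightarrow\begin{cases}\zeta\sqrt{\delta/(1-2\delta)}&\text{if }K/n\to0,\\ 0&\text{if }K/n\to\infty.\end{cases}$$

The first case follows from Theorems 1 and 2. For the second, take $\epsilon=Z(2C/\log(K/n))^{1/4}$ in Theorem 3.

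**Remark 2 (Comparison with (1)).** In [1], the aggregation error must be at most $\kappa$ times the mean absolute deviation of the good inputs. On $G$ zeros and $B$ ones, such a rule must output $0$. If all the ones are in fact good, its error is $p=B/G$ and the deviation is $2p(1-p)$. Hence $\kappa\ge1/2$; see also [20, Remark B.1]. The floor in (1) is thus at least $2\zeta$, whereas $\zeta_\star\to0$ as $\delta\to0$.

**Remark 3 (Tuning).** The proof of Theorem 1 uses only the number of points produced. It applies equally to $K+1$ models trained with unlimited communication, for example over a grid of aggregators and stepsizes. One problem and one attack keep all of them near the floor in expectation.

**Remark 4 (No fixed hard distribution).** The proof of Theorem 3 averages over the starting vertex $a_0$. Keeping only the committees with one given $a_0$ removes $n$ from the round count. For any prior on problem–attack pairs, some $a_0$ still makes the prior average of $\min_k\mathbb E\|\nabla f(x^k)\|$ at most $218\epsilon$. So Theorem 1 cannot be proved by averaging over a prior chosen before the algorithm.

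**Theorem 4 (Exact rate for fixed $n$).** There are absolute constants $c,C>0$ with the following property. Fix $n$, $B$ and the other parameters, with $\sigma>0$. For all sufficiently large $K$,
$$c\left(\binom nB\frac{\Delta\bar L\sigma^2}{nK}\right)^{1/4}\le\ \mathcal R(K)\ \le\ C\left(\binom nB\frac{\Delta\bar L\sigma^2}{nK}\right)^{1/4}.$$

**Proof roadmap.**

1. **Antipodal problems (Appendix B).** We index problems by a sphere, so that antipodal problems look identical but have nearly opposite minimizers. If an algorithm beat the floor, each problem would have a distribution over indices that is good against all attacks near it. Staggered rounding lets us glue these distributions continuously. The Borsuk–Ulam theorem then gives two antipodal problems with the same distribution, which is impossible.
2. **Upper bounds (Appendices C and D).** Normalizing by $\zeta_\star+\|v\|$ in place of $\|v\|$ gives the exact constant. In Algorithm 1, a potential shows that the list contains a good point, and expansion shows that a committee of good workers finds one.
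3. **A direct sum (Appendix E).** We place an independent hard function in each of $\binom nB$ disjoint regions. A good set has approximate stationary points only in its own region, and each round explores at most one region.

## 6 Conclusion

For the criterion in (1), the floor equals $\zeta\sqrt{\delta/(1-2\delta)}$ when workers greatly outnumber rounds, and it disappears in the opposite regime. We do not determine $\mathcal R(K)$ precisely in the window $K=\Theta(n)$. Nor do we claim that the decay $(\log(K/n))^{-1/4}$ beyond this window is optimal.

## References

1. A. Bolatov, S. Horváth, M. Takáč, E. Gorbunov. Byzantine-robust optimization under $(L_0,L_1)$-smoothness. arXiv:2603.12512.
2. D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
3. S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
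4. Y. Allouah et al. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
5. Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
6. B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: a unified analysis and tight error bounds. arXiv:2604.10179.
7. M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
8. Z. Chen, S. Compton, D. Kane, J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822.
9. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.
10. Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
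12. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
13. J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
14. P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.
15. Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. arXiv:2311.01599.
16. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Mach. Learn., 2007.
17. U. Schöning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. FOCS, 1999.
18. O. Goldreich. A sample of samplers: a computational perspective on sampling. ECCC, 1997.
19. A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. SIAM J. Comput., 2018.
20. G. Malinovsky, Y. Demidovich, P. Richtárik. Byzantine-robust Muon. arXiv:2611.13137.
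21. C. Mallows, D. Richter. Inequalities of Chebyshev type involving conditional expectations. Ann. Math. Statist., 1969.
22. S. Khirirat et al. Error feedback under $(L_0,L_1)$-smoothness: normalization and momentum. 2024.

## Appendix A. Technical Lemmas

For vectors $(g_i)$, let $\bar g=\frac1G\sum_{i\in\mathcal G}g_i$ and $\operatorname{sd}(g)^2=\frac1G\sum_{i\in\mathcal G}\|g_i-\bar g\|^2$. Note that $\operatorname{sd}$ is a seminorm.

**Lemma 1 (Trimmed mean).** The vector $c=\mathrm{TM}(g_1,\dots,g_n)$ satisfies
$$\|c-\bar g\|^2\le\nu\operatorname{sd}(g)^2,\qquad \frac1G\sum_{i\in\mathcal G}\|g_i-c\|^2\le(1+\nu)\operatorname{sd}(g)^2 .$$

*Proof.* Both sides of each inequality add over coordinates, so we may assume the $g_i$ are scalars. For $B<j\le G$, the $j$-th smallest input lies between the $(j-B)$-th and the $j$-th smallest good inputs. Hence $c$ lies between the means of two subsets of $\mathcal G$ of size $G-B$.

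For any such subset $S$, Cauchy–Schwarz gives the classical bound (cf. [21])
$$\Big(\sum_{i\in\mathcal G}\Big(\frac{\mathbb 1_S(i)}{G-B}-\frac1G\Big)(g_i-\bar g)\Big)^2\le\Big(\frac1{G-B}-\frac1G\Big)G\operatorname{sd}(g)^2=\nu\operatorname{sd}(g)^2.$$
This proves the first inequality. The left side of the second equals $\operatorname{sd}(g)^2+\|c-\bar g\|^2$. ∎

**Lemma 2 (Descent).** Let $\tau\ge0$, $\gamma>0$ and $\gamma L_1\le1/2$. For arbitrary vectors $v_t$, let $x_0=0$ and $x_{t+1}=x_t-\gamma v_t/(\tau+\|v_t\|)$. Then
$$\frac{1-\gamma L_1}T\sum_{t<T}\|\nabla f(x_t)\|\le\tau+\frac\Delta{\gamma T}+\gamma\bar L+\frac2T\sum_{t<T}\big(\|v_t-\nabla f(x_t)\|-\tau\big)_+ .$$

*Proof.* If $\|g-v\|\le\tau$ and $s=\|v\|$, then
$$2\langle g,v\rangle\ge\|g\|^2+s^2-\tau^2=2(\tau+s)(\|g\|-\tau)+(\|g\|-\tau-s)^2 .$$
So $\langle g,v/(\tau+s)\rangle\ge\|g\|-\tau$. Both sides are $1$-Lipschitz in $g$. Projecting an arbitrary $g$ onto the ball of radius $\tau$ about $v$ therefore gives
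$$\langle g,v/(\tau+s)\rangle\ge\|g\|-\tau-2(\|g-v\|-\tau)_+ .$$

By [22] (restated in [1, Lemma 1]), Assumption 2 implies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{e^{L_1\|y-x\|}}2\Big(L_0+\frac{L_1}G\sum_{i\in\mathcal G}\|\nabla f_i(x)\|\Big)\|y-x\|^2 .$$
For $\|y-x\|\le\gamma$, Assumption 4 bounds the last term by $\gamma^2(\bar L+L_1\|\nabla f(x)\|)$. Combine the two estimates and sum over $t$. ∎

With $\tau=0$, $\epsilon\le\zeta$, and $\gamma,T$ as in (2), Lemma 2 gives
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le2\epsilon+\frac4T\sum_{t<T}\|v_t-\nabla f(x_t)\|.\tag{3}$$

**Lemma 3 (Borsuk–Ulam; see [13]).** Every continuous map $\mathbb S^{d-1}\to\mathbb R^{d-1}$ takes the same value at some pair of antipodal points.

## Appendix B. Proof of Theorem 1

Fix an algorithm and a small $\eta>0$. Put
$$d=K+1,\quad m=B-2d,\quad s=B-4d,\quad \alpha=\frac{\zeta}{\sqrt{s(G-s)}/G+\eta},\quad \rho=\frac{\alpha s}G.$$
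As $\eta\to0$, $\rho$ tends to $\zeta\sqrt{s/(G-s)}$. This is the claimed bound, and it is smaller than $\zeta_\star$.

**Step 1: data that are even on the sphere.** For $i\le2m$, define the coordinatewise rounding map
$$Q_i(u)=\frac\eta{\sqrt d}\Big\lfloor\frac{\sqrt d}\eta\,u+\frac in\mathbf 1\Big\rfloor .$$
It satisfies $\|Q_i(u)-u\|\le\eta$. The shifts $i/n$ are distinct modulo $1$, so each coordinate of $u$ lies on a rounding boundary for at most one $i$. Hence, at every $u$, all but at most $d$ of the maps $Q_i$ are locally constant.

For $u\in\mathbb S^{d-1}$, let $P_u(t)=\sum_{j=1}^du_jt^{j-1}$ and $\varepsilon_i(u)=\operatorname{sign}\big((-1)^iP_u(i)\big)\in\{-1,0,1\}$. Define
$$a_i(u)=\alpha\,Q_i\big(\varepsilon_i(u)u\big)\quad(i\le2m),\qquad a_i(u)=0\quad(i>2m).$$
Since $\varepsilon_i$ is odd, $a_i(-u)=a_i(u)$. In *scenario* $u$, each worker $i\in[n]$ reports exact gradients of
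$$f_i^u(x)=\tfrac{L_0}2\|x\|^2-\langle a_i(u),x\rangle.$$
Scenarios $u$ and $-u$ are identical.

**Step 2: a problem for each $u$.** The polynomial $P_u$ has at most $d-1$ roots, so at least $m-d$ of the intervals $[2l-1,2l]$, $l\in[m]$, contain no root. Each such interval has an endpoint $i$ with $\varepsilon_i(u)=1$. We can therefore choose a set $A(u)\subseteq[2m]$ of $m-2d=s$ workers for which $\varepsilon_i(u)=1$ and $Q_i$ is locally constant at $u$.

*Problem* $u$ has losses $f_i^u$ and good set
$$\mathcal G(u)=A(u)\cup\{2m+1,\dots,n\},$$
whose size is $s+n-2m=G$. Its gradient is $\nabla f(x)=L_0x-\bar a(u)$, where $\|\bar a(u)-\rho u\|\le\rho\eta$.

Among the good vectors $a_i(u)$, the $s$ indexed by $A(u)$ are within $\alpha\eta$ of $\alpha u$, and the rest vanish. Hence
$$\operatorname{sd}(a(u))\le\alpha\sqrt{s(G-s)}/G+\alpha\eta=\zeta.$$
The initial gap is at most $\rho^2(1+\eta)^2/(2L_0)$, which is at most $\Delta$ for small $\eta$. So Assumptions 1–4 hold.

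By the choice of $A(u)$, the point $u$ has an open neighborhood $O(u)\subseteq\mathbb S^{d-1}$, within distance $\eta$ of $u$, on which $a_i(\cdot)$ is constant for every $i\in\mathcal G(u)$. In problem $u$, the Byzantine workers can therefore produce any scenario $u'\in O(u)$.

**Step 3: one problem defeats every index.** Let $X^k(u')$ be the $k$-th iterate in scenario $u'$. Define $\ell(u')\in\mathbb R^d$ by
$$\ell_k(u')=\mathbb E\min\big\{2\rho,\ \|L_0X^k(u')-\rho u'\|\big\},\qquad k=0,\dots,K.$$
The iterates $X^k(u')$ and $X^k(-u')$ have the same law, so the triangle inequality gives
$$\ell_k(u')+\ell_k(-u')\ge2\rho\quad\text{for all }k\text{ and }u'.\tag{4}$$

We claim that, for some $u$, the convex hull of $\ell(O(u))$ meets the orthant $[(1-\eta)\rho,\infty)^d$.

Suppose not, and for each $u$ separate these two convex sets by a hyperplane. Its normal is nonnegative, because the corresponding linear form is bounded below on the orthant. Normalizing gives a probability vector $p^u$ such that
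$$\langle p^u,\ell(u')\rangle\le(1-\eta)\rho\quad\text{for all }u'\in O(u).$$
Choose a finite subcover $O(u_1),O(u_2),\dots$ of the sphere and a subordinate continuous partition of unity $(\phi_l)$. Then $p(u')=\sum_l\phi_l(u')p^{u_l}$ is continuous, and
$$\langle p(u'),\ell(u')\rangle\le(1-\eta)\rho\quad\text{for all }u'\in\mathbb S^{d-1}.\tag{5}$$
No continuity of $\ell$ is needed here.

A probability vector in $\mathbb R^d$ is determined by $d-1$ coordinates. By Lemma 3, $p(u')=p(-u')$ for some $u'$. Adding (5) at these two points and using (4) gives $2\rho\le2(1-\eta)\rho$. This contradiction proves the claim.

Thus there are a problem $u$ and a finitely supported distribution $\mu$ on $O(u)$ such that $\mathbb E_{u'\sim\mu}\ell_k(u')\ge(1-\eta)\rho$ for every $k$. The attack draws $u'\sim\mu$ and produces scenario $u'$. Since $\|\bar a(u)-\rho u'\|\le2\rho\eta$,
$$\mathbb E\|\nabla f(x^k)\|\ge(1-3\eta)\rho\quad\text{for every }k\le K.$$
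Letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $T$ and $b$ be the two factors in the bound on $K$. Run the iteration of Lemma 2 with $\tau=\zeta_\star$ and $\gamma=\epsilon/(4\tilde L)$. Take $v_t$ to be the trimmed mean of a batch of size $b$ at $x_t$.

Write the good batch averages as $\nabla f_i(x_t)+e_i$. Lemma 1 and Cauchy–Schwarz give
$$\|v_t-\nabla f(x_t)\|\le\sqrt\nu\,(\zeta+\operatorname{sd}(e))+\|\bar e\|\le\zeta_\star+\Big(\frac{1+\nu}G\sum_{i\in\mathcal G}\|e_i\|^2\Big)^{1/2}.$$
The last term has expectation at most $\sigma\sqrt{(1+\nu)/b}\le\epsilon/4$. Also $\Delta/(\gamma T)\le\epsilon/4$. The right side of Lemma 2 therefore has expectation at most
$$\zeta_\star+\tfrac34\epsilon+\gamma\bar L=(1-\gamma L_1)(\zeta_\star+\epsilon).$$
Hence $\mathbb E\|\nabla f(x_t)\|\le\zeta_\star+\epsilon$ for some $t<T$. ∎

## Appendix D. Proof of Theorem 3

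**Lemma 4 (Search).** The candidates satisfy $\mathbb E\min_j\|\nabla f(y_j)\|\le214\epsilon$.

*Proof.* Consider one epoch, conditionally on everything before it. For each batch,
$$\mathbb E\operatorname{sd}(g)^2\le\zeta^2+\sigma^2/b\le2\zeta^2,\qquad \mathbb E\|\bar g-\nabla f(x_t)\|\le\epsilon.$$
By Lemma 1, $\mathbb E\frac1G\sum_{i\in\mathcal G}\|g_{i,t}-c_t\|^2\le Z^2$. Projection onto the ball moves a vector $v$ by at most $\|v\|^2/R$. Hence
$$Y=\frac1T\sum_{t<T}\Big\|c_t+\frac1G\sum_{i\in\mathcal G}r_{i,t}-\nabla f(x_t)\Big\|\quad\text{satisfies}\quad\mathbb EY\le\epsilon+\frac{Z^2}R=2\epsilon .$$
Call the epoch *typical* if $Y\le8\epsilon$ and $\sum_{i\in\mathcal G}\|A_i\|^2\le4GZ^2$. By Markov's inequality, this has probability at least $1/2$.

Let $D=\frac1G\sum_{i=1}^n(w_i-\mathbb 1_{\mathcal G}(i))A_i$. By Cauchy–Schwarz, $\frac1T\sum_t\|v_t-\nabla f(x_t)\|\le Y+\|D\|$. Call a typical epoch *successful* if $\|D\|\le17\epsilon$. By (3), the average gradient norm in a successful epoch is at most $102\epsilon$. Its candidate then has gradient norm at most $204\epsilon$ with probability at least $1/2$.

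*The potential.* For positive weights, define
$$P(w)=\sum_{i\in\mathcal B}w_i+\sum_{i\in\mathcal G}(w_i-1-\log w_i)\ge0,\qquad \Phi(w)=e^{-P(w)/\lambda},\qquad \lambda=\frac{G\epsilon^2}{Z^2}.$$
Then $\Phi\le1$ and $\Phi(\mathbf 1)=e^{-B/\lambda}\ge e^{-m}$.

Let $w'$ be the updated weights, and put $X=\sum_i(w_i-\mathbb 1_{\mathcal G}(i))u_i$. Since $|u_i|\le1/2$, we have $\log(1+u_i)\ge u_i-u_i^2$. In a typical epoch, therefore,
$$P(w')-P(w)\le X+\sum_{i\in\mathcal G}u_i^2\le X+\lambda .$$
The identity $\|A\|\,\mathbb E[\xi\operatorname{sign}\langle A,\xi\rangle]=\sqrt{2/\pi}\,A$ gives $\mathbb E_\xi[X\xi]=\lambda D/(\sqrt{2\pi}\,\epsilon)$. Moreover, $\mathbb E_\xi X^2\ge\|\mathbb E_\xi[X\xi]\|^2$, and $X$ is symmetric. In a typical but unsuccessful epoch, it follows that
$$\frac{\mathbb E_\xi\Phi(w')}{\Phi(w)}\ge\frac1e\,\mathbb E_\xi\cosh\frac X\lambda\ge\frac{\mathbb E_\xi X^2}{2e\lambda^2}\ge\frac{17^2}{4\pi e}\ge8 .$$

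*One trial.* Condition on everything before the trial. Let $\phi_j$ be the expected potential after $j$ epochs, and let $s_j$ be the probability that the next epoch is successful. Since $\Phi\le1$,
$$\phi_{j+1}\ge8(\phi_j/2-s_j).$$
If every $s_j$ were at most $e^{-m}/8$, induction would give $\phi_{j+1}\ge3\phi_j$. Then $\phi_m\ge3^me^{-m}>1$, which is impossible. So each trial, whatever its past, yields a candidate with gradient norm at most $204\epsilon$ with probability at least $e^{-m}/16$.

Conditionally on the first epoch, all trials therefore fail with probability at most $e^{-m}\le\epsilon/Z$. In that event we use $y_1$. In the first epoch $v_t=c_t$ and $\mathbb E\|c_t-\nabla f(x_t)\|\le Z+\epsilon$, so (3) gives $\mathbb E\|\nabla f(y_1)\|\le10Z$. The expected minimum is thus at most $204\epsilon+10\epsilon$. ∎

*Proof of Theorem 3.* For the analysis only, draw a committee independently of the execution. Take $a_0$ uniform, let the walk have transition matrix $W$, and let $U$ consist of all good neighbors of its vertices. It suffices to show that this committee's choice has expected gradient norm at most $218\epsilon$. Some fixed committee, and hence some fixed round, then does at least as well.

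Put
$$\Xi=\max_j\Big(\frac1G\sum_{i\in\mathcal G}\|g_{ij}-\nabla f_i(y_j)\|^2\Big)^{1/2}.$$
The batch size is $Nb$, so $\mathbb E\,\Xi^2\le\epsilon^2$. Also $\|\bar g_j-\nabla f(y_j)\|\le\Xi$ for all $j$.

Now condition on the execution. The score of $y_j$ is the median of the numbers $\|\hat g_j(a_l)\|$, where
$$\hat g_j(a)=c_j+\frac nG\sum_{i\in\mathcal G}W_{ai}(g_{ij}-c_j).$$
The spectral bound on $W$, Lemma 1 and $n\le2G$ give
$$\frac1n\sum_{a=1}^n\|\hat g_j(a)-\bar g_j\|^2\le\frac{4n}{qG^2}\sum_{i\in\mathcal G}\|g_{ij}-c_j\|^2\le\frac8q(1+\nu)(\zeta+\Xi)^2=:\theta^2 .$$

Fix $t\ge4\theta$. The set of $a$ with $\|\hat g_j(a)-\bar g_j\|>t$ has density $\beta\le\theta^2/t^2\le1/16$. Let $\Pi$ be the coordinate projection onto this set. For every $l\ge1$,
$$\|\Pi W^l\Pi\|_{\rm op}\le\beta+2/\sqrt q\le1/8.$$
So the walk lies in the set at $h+1$ prescribed times with probability at most $\beta8^{-h}$.

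The score can differ from $\|\bar g_j\|$ by more than $t$ only if there are $h+1$ such times, and these can be chosen in at most $4^h$ ways. Since $N\le2^h$, the probability that this happens for some $j$ is at most $\theta^2/t^2$. Integrating over $t$ bounds the expected largest difference by $5\theta$.

Finally, $\mathbb E\theta\le4Z/\sqrt q\le\epsilon/8$. Removing the conditioning gives
$$\mathbb E\max_j\big|\operatorname{score}(y_j)-\|\nabla f(y_j)\|\big|\le5\,\mathbb E\theta+\mathbb E\,\Xi\le2\epsilon .$$
By Lemma 4, the chosen candidate has expected gradient norm at most $214\epsilon+4\epsilon$.

Search and measurement take $NTb+N^2b$ rounds, where $N=e^{O(m)}$. There are at most $nq^{2h}2^{q(2h+1)}=ne^{O(m^2)}$ committees. This gives the stated bound on $K$. ∎

## Appendix E. Proof of Theorem 4

Let $M=\binom nB$. In this appendix, $S$ and $S'$ range over subsets of $[n]$ of size $G$.

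### E.1 Upper bound

For each $S$ in turn, run the iteration of Lemma 2 with $\tau=0$ and $\gamma,T$ as in (2). Take $v_t$ to be the average over $S$ of a batch of size $\lceil\sigma^2/(G\epsilon^2)\rceil$. In the run with $S=\mathcal G$ we have $\mathbb E\|v_t-\nabla f(x_t)\|\le\epsilon$. By (3), some iterate has expected gradient norm at most $6\epsilon$. For small $\epsilon$, the total number of rounds is at most an absolute constant times $M\Delta\bar L\sigma^2/(n\epsilon^4)$.

### E.2 Lower bound

We define a loss and an oracle for every worker, and all workers follow the protocol. The execution then does not depend on which set is good.

We choose a radius $r$ large, then $\epsilon$ small, and finally an integer $D$ large. The notation $O(\cdot)$ hides the fixed problem parameters, and $O_r(\cdot)$ may also hide $r$. Neither hides any dependence on $\epsilon$ or $D$. The constants $c_0,C_0,C_1,C_2$ are absolute.

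**Step 1: chains.** Fix smooth nondecreasing functions on $\mathbb R$ as follows:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $0\le\varphi\le4$ and $\varphi'\le1$, with $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$;
- $\alpha(t)=t$ for $t\le4$, and $\alpha'\le1$ with $\alpha'=0$ on $[5,\infty)$.

Let $\beta(t)=\int_0^t\psi$. With $u_0=1$, define
$$\Lambda(a,b)=\psi(-a)\varphi(-b)-\psi(a)\varphi(b),\qquad F(u)=\sum_{t=1}^T\big(\Lambda(u_{t-1},u_t)-4\big).$$
Then $-8T\le F\le0$, $|\partial_tF|\le C_0$ and $\|\nabla^2F\|_{\rm op}\le C_0$. Also $\partial_tF=0$ when $|u_t|\ge2$.

Both partial derivatives of $\Lambda$ are nonpositive, and $\partial_b\Lambda=-1$ when $|a|\ge1\ge|b|$. Hence, if $|u_T|<1$, the first $t$ with $|u_t|<1$ satisfies $\partial_tF\le-1$.

Set $\lambda=4C_0\epsilon/\bar L$ and $T=\lfloor c_0\Delta/(\epsilon\lambda)\rfloor$. Let $z$ have coordinates $z_0$ and $z_{t,l}$, where $t\in[T]$ and $l\in[D]$. Draw independent uniform indices $J_{S,t}\in[D]$, and put
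$$u^S_t=\frac{z_{t,J_{S,t}}}\lambda,\qquad \theta(z)=1-\psi\Big(\frac{\|z\|^2}{2r^2}\Big),\qquad h_S(z)=\epsilon\lambda\,\theta(z)F(u^S).$$
For small enough $c_0$, the bounds on $F$ give
$$-\tfrac\Delta2\le h_S\le0,\qquad|\langle\nabla h_S(z),z\rangle|\le\tfrac\Delta2,\qquad\|\nabla h_S\|=O(1),$$
$$\|\nabla^2h_S(z)\|_{\rm op}\le\tfrac{\bar L}4\mathbb 1[\|z\|\le2r]+O(1/r).$$

**Step 2: losses.** Let $\ell=\Delta/(10n\epsilon)$. For $y\in\mathbb R^n$, define
$$\chi_S(y)=\prod_{j\in S}\Big(1-\psi\Big(\frac{y_j}{2\ell}\Big)\Big)\prod_{j\notin S}\psi\Big(\frac{y_j}{4\ell}\Big).$$
If $\chi_S(y)>0$, then $y_j<2\ell$ for $j\in S$ and $y_j>2\ell$ for $j\notin S$. So at most one $\chi_S(y)$ is nonzero.

Since $G\ge2$, we can choose numbers $s_{S,i}$, $i\in[n]$, with $\frac12\le|s_{S,i}|\le1$ and $\sum_{i\in S}s_{S,i}=0$. Put $\omega(z)=\zeta r\varphi(z_0/(2r))$ and $A=C_1(\Delta+\zeta r)$, with $C_1$ large. Define
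$$f_i(y,z)=\frac{\Delta\|z\|^2}{2r^2}+\sum_S\chi_S(y)\big(h_S(z)+s_{S,i}\,\omega(z)\big)-\epsilon\ell\sum_{j=1}^n\alpha\Big(\frac{y_j}\ell\Big)+GA\,\beta\Big(\frac{y_i}\ell\Big),$$
and let $f_S=\frac1G\sum_{i\in S}f_i$.

**Step 3: every $S$ is an admissible good set.**

*Assumption 1.* Each $f_i$ is bounded below, and $f_S(0)=0$. The $h$ terms and the $\alpha$ terms each contribute at least $-\Delta/2$. Where $\chi_S>0$, the $\omega$ terms cancel in $f_S$. Where $\chi_{S'}>0$ with $S'\ne S$, some $j\in S$ has $y_j>2\ell$, and then $A\beta(y_j/\ell)\ge A\ge\sup|\omega|$. Thus $f_S\ge-\Delta$.

*Assumption 4.* The terms of $f_i$ that depend on $i$ have gradient norm at most $\zeta/2+O_r(\epsilon)\le\zeta$.

*Assumption 2.* Write $\chi=\sum_S\chi_S\le1$. The Hessian blocks that involve $y$ have norm $O_r(\epsilon)$, so
$$\|\nabla^2f_i\|_{\rm op}\le\tfrac14\chi\,(L_0+L_1\zeta)\,\mathbb 1[\|z\|\le2r]+O(1/r)+O_r(\epsilon).$$
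For $\|z\|\le2r$ we have $|\partial_{z_0}f_i|\ge\chi\zeta/4-O(1/r)$. Hence, for large $r$ and small $\epsilon$, $\|\nabla^2f_i\|_{\rm op}\le L_0+L_1\|\nabla f_i\|$ everywhere. Integration along segments gives Assumption 2.

**Step 4: stationarity requires the end of chain $S$.** We claim that
$$\|\nabla f_S(y,z)\|<\epsilon/2\quad\Longrightarrow\quad\|z\|<r\ \text{ and }\ |u^S_T|\ge1.\tag{6}$$
In each case below, we assume that the earlier cases fail.

1. Suppose $y_j\ge\ell$ for some $j\in S$. The $\beta$ term contributes $A/\ell$ to $\partial_{y_j}f_S$. The other terms contribute at most $(\Delta+4\zeta r)\sup\psi'/\ell+\epsilon$ in absolute value. For large $C_1$, this gives $\partial_{y_j}f_S\ge\epsilon$.
2. Now every $\chi_{S'}$ with $S'\ne S$ vanishes near $y$. If $y_j\le4\ell$ for some $j\notin S$, then $\partial_{y_j}f_S=h_S\,\partial_j\chi_S-\epsilon\le-\epsilon$.
3. Now $\chi_S(y)=1$. If $\|z\|\ge r$, then $\langle\nabla_zf_S,z\rangle\ge\Delta\|z\|^2/(2r^2)$. So $\|\nabla f_S\|\ge\Delta/(2r)\ge\epsilon$.
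4. Now $\theta=1$ near $z$. If $|u_T^S|<1$, Step 1 gives a partial derivative that is at most $-\epsilon+\Delta\lambda/r^2\le-\epsilon/2$.

This proves (6).

**Step 5: the oracle.** Say that a point *visits* $S$ if $\chi_S(y)\theta(z)>0$. At a point that visits no set, every $\chi_S\theta$ vanishes together with its gradient. There $\nabla f_i$ does not depend on $J$, and the oracle returns it exactly.

At a point that visits $S$, let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $|u_t^S|>1/2$. The terms $\Lambda(u^S_{t-1},u^S_t)$ with $t\ge\tau+2$ vanish there together with their gradients. Let $g$ be the gradient of the single term $\epsilon\lambda\chi_S\theta\,\Lambda(u^S_\tau,u^S_{\tau+1})$, with $g=0$ if $\tau=T$. For small $\epsilon$, $\|g\|\le C_2\epsilon$. Worker $i$ returns
$$\nabla f_i+(\xi_i/p-1)\,g,\qquad\xi_i\sim\mathrm{Bernoulli}(p),\qquad p=C_2^2\epsilon^2/\sigma^2\le1,$$
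with a fresh $\xi_i$ at each call. This satisfies Assumption 3. The reply depends on $J$ only through $\tau$, the indices $J_{S,1},\dots,J_{S,\tau}$, and, if $\xi_i=1$, the index $J_{S,\tau+1}$.

**Step 6: counting progress.** Consider a simulated execution with counters $t_S$, all initially zero. It forms replies by the same formula, keeping only the chain terms $\Lambda$ up to index $\tau+1$, but it computes $\tau$ using only indices $t\le t_S$. After a round that visits $S$ and has some $\xi_i=1$, it replaces $t_S$ by $\min\{t_S+1,T\}$.

The simulation never reads $J_{S,t}$ for $t$ beyond the updated counter $t_S$. Those indices therefore remain uniform given its history.

Call an iterate *lucky* if $\|z\|\le2r$ and $|u_t^S|>1/2$ for some $S$ and some $t>t_S$. A vector of norm at most $2r$ has at most $16r^2/\lambda^2$ coordinates larger than $\lambda/2$ in absolute value. So the probability of any lucky iterate is at most
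$$(K+1)MT\cdot\frac{16r^2}{\lambda^2D},$$
which is at most $1/4$ for large $D$. If no iterate is lucky, the simulated and real executions coincide.

Each round raises at most one counter, and does so with probability at most $np$. Hence $\mathbb E\sum_St_S\le Knp$ at the end. If $K\le MT/(4np)$, Markov's inequality gives a set $S$ with $\mathbb P(t_S=T)\le1/4$.

Declare this $S$ to be the good set. By (6), with probability at least $1/2$, all real iterates satisfy $\|\nabla f_S\|\ge\epsilon/2$. The same holds for some fixed value of $J$. Therefore $\mathcal R(K)\ge\epsilon/4$.

For small $\epsilon$, $MT/(4np)$ is at least an absolute constant times $M\Delta\bar L\sigma^2/(n\epsilon^4)$. Solving for $\epsilon$ proves the lower bound for all sufficiently large $K$. ∎
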